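\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\Pw}{P^{\mathrm{wf}}}
\newenvironment{pf}[1]{\par\medskip\noindent\textit{Proof of #1:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Short Proof of the Sum-Rate Theorem for Two-User Fading Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the sum-rate theorem of Sankar, Erkip, and Poor for two-user ergodic fading Gaussian interference channels whose state is known at all nodes. Two-stage decoding achieves their Gaussian Han-Kobayashi sum-rate. One elementary converse shows that this rate is the sum-capacity of ergodic very strong, uniformly strong, and uniformly mixed channels. Monotonicity then gives their results on the best power split within the scheme, both for uniformly weak channels that meet their gain conditions and for one-sided channels. The printed one-sided claim needs a correction: it applies to the interfering transmitter only, and private fractions that are positive in every weak state approach the optimum but need not attain it.
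\end{abstract}

\section{Introduction}

In a two-user Gaussian interference channel (IFC), each receiver hears its own transmitter together with an unwanted one. Without fading, decoding the unwanted signal is optimal when the interference is very strong \cite{Carleial} or strong \cite{Sato,HK}. The sum-capacity is also known for one-sided \cite{Sason} and mixed \cite{MK} interference. The optimal schemes are all instances of the rate splitting of Han and Kobayashi (HK) \cite{HK}.

For ergodic fading IFCs, power control is studied in \cite{Tuninetti}. Sankar, Shang, Erkip, and Poor \cite{SSEP} determine the sum-capacity of the \textit{ergodic very strong} (EVS), \textit{uniformly strong} (US), and \textit{uniformly mixed} (UM) sub-classes. Sankar, Erkip, and Poor \cite[Theorem 2]{SEP} recover these values from one HK sum-rate, and also treat its optimization for \textit{uniformly weak} (UW) and \textit{hybrid} one-sided IFCs. Their proof takes the seven-inequality HK region from \cite{CMG}, analyzes a max-min of six bounds, and takes the US and UM converses from \cite{SSEP}. Farsani \cite{Farsani} later gave one outer bound that covers both of these converses and allows partial state information at the transmitters. It is evaluated by a method developed for the UV outer bound of fading broadcast channels.

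This paper proves the theorem of \cite{SEP} from first principles, converses included, with the corrections to its wording listed in Remark \ref{R_diff}. The HK region is not needed: the inequality $\log(1+x+y)\leq\log(1+x)+\log(1+y)$ removes two of the six bounds and identifies the minimum of the others as the rate of a two-stage decoder. The converse uses one maximum-entropy estimate and does not distinguish between sub-classes. It involves no auxiliary random variables to optimize, no entropy power or extremal inequality, and no concavity in the power policy. Each sub-class then takes a few lines.

The ingredients are classical. Decoding the common messages first goes back to the sum-rate formula in \cite{HK}; see also \cite{Sason} and \cite[Proposition 1]{MMJ}. The outer bound is a fading form of the one-sided bounds in \cite{Kramer,ETW}, and we derive it with Sato's device of letting one receiver simulate the other \cite{Sato}. For UW IFCs we use a single sum-rate bound, whose maximizer is noted in \cite{SEP}; the same step appears in \cite{MMJ} for symmetric non-fading channels with equal splits. Our contribution is the shorter route through these ideas, together with the correction for hybrid channels.

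Section \ref{S_model} fixes the model. Section \ref{S_main} states and proves the results, and Section \ref{S_end} closes the paper.

\section{Channel Model}\label{S_model}

Throughout, $k\in\{1,2\}$ and $j$ is the other index. Receiver $k$ observes
\begin{equation}
Y_k=H_{k,k}X_k+H_{k,j}X_j+Z_k ,
\end{equation}
where $Z_k$ is white $\mathcal{CN}(0,1)$ noise. The matrices $\bH=(H_{k,l})$ form a stationary ergodic process, and every node learns each matrix as it occurs. The fading, the noise, and the two uniform messages $W_1,W_2$ are independent. A code of length $n$ must satisfy $\sum_{i=1}^n|X_{k,i}|^2\leq n\overline{P}_k$, where $\overline{P}_k>0$. The sum-capacity $\Cs$ is the supremum of $R_1+R_2$ over the rates achievable with vanishing average error probability.

A power policy $P=(P_1,P_2)$ is a pair of nonnegative functions of $\bH$ with $\E[P_k]\leq\overline{P}_k$, and $\mathcal{P}$ is the set of policies. Transmitter $k$ produces the signal and interference powers
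\begin{equation}
s_k=|H_{k,k}|^2P_k,\qquad t_k=|H_{j,k}|^2P_k .
\end{equation}
We write $C(x)=\log(1+x)$, with logarithms in base 2, and $x^+=\max(x,0)$. Rate expressions may take the value $+\infty$. The waterfilling policy $\Pw$ is the one that maximizes both $\E[C(s_1)]$ and $\E[C(s_2)]$ \cite{GV}.

Transmitter $k$ is \textit{strong} in a state if $|H_{j,k}|\geq|H_{k,k}|$ and \textit{weak} otherwise. The IFC is US if both transmitters are almost surely strong, and UW if both are almost surely weak. It is UM if one is almost surely strong and the other almost surely weak. In a one-sided IFC we take $H_{2,1}=0$, and call a state strong or weak according to transmitter 2. Such an IFC is hybrid if it has states of both kinds and fails the EVS condition (\ref{EVS}) below.

\section{Achievable Scheme and Converse}\label{S_main}

A power split $\alpha=(\alpha_1,\alpha_2)$ is a pair of functions of $\bH$ with values in $[0,1]$. With $\overline{\alpha}_k=1-\alpha_k$, transmitter $k$ sends
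\begin{equation}\label{signal}
X_k=\sqrt{\alpha_kP_k}\,V_k+\sqrt{\overline{\alpha}_kP_k}\,U_k ,
\end{equation}
where $V_k$ carries a private message and $U_k$ a common one. Every codeword extends over all fading states. For a received power $x=x(\bH)$, put
\[
F_k[x]=\E\left[C\left(\frac{x}{1+\alpha_jt_j}\right)\right].
\]
The six sum-rate bounds $S_m(\alpha,P)$ of \cite{SEP} are
\begin{align*}
S_1&=F_1[s_1]+F_2[s_2],\\
S_2&=F_1[s_1+\overline{\alpha}_2t_2]+F_2[\alpha_2s_2],\\
S_4&=F_1[\alpha_1s_1+\overline{\alpha}_2t_2]+F_2[\alpha_2s_2+\overline{\alpha}_1t_1],\\
S_5&=\tfrac12\bigl(F_1[s_1+\overline{\alpha}_2t_2]+F_1[\alpha_1s_1]\\
&\qquad+F_2[\alpha_2s_2+\overline{\alpha}_1t_1]+F_2[s_2]\bigr),
\end{align*}
together with $S_3$ and $S_6$, which are $S_2$ and $S_5$ with the users exchanged. Let $S(\alpha,P)=\min_{1\leq m\leq6}S_m(\alpha,P)$. The IFC is EVS if
\begin{equation}\label{EVS}
S_1(0,\Pw)<S_m(0,\Pw),\qquad m=2,3 .
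\end{equation}
For the converse, define
\begin{align*}
T_1(P)&=\E[C(s_1)+C(s_2)],\\
T_2(P)&=\E\left[C(s_1+t_2)+C\left(\frac{(s_2-t_2)^+}{1+t_2}\right)\right],
\end{align*}
and let $T_3$ be $T_2$ with the users exchanged.

\begin{proposition}\label{P_out}
Every ergodic fading IFC satisfies
\[
\Cs\leq\sup_{P\in\mathcal{P}}\min\{T_1(P),T_2(P),T_3(P)\}.
\]
\end{proposition}

\begin{theorem}\label{T_main}
Every ergodic fading IFC satisfies
\begin{equation}\label{lower}
\Cs\geq S^*:=\sup_{P\in\mathcal{P},\,\alpha}S(\alpha,P).
\end{equation}
\textit{(a)} If the IFC is EVS, then
\[
\Cs=S(0,\Pw)=S_1(0,\Pw).
\]
\textit{(b)} If it is US, then
\[
\Cs=\sup_PS(0,P)=\sup_P\min_{m\in\{1,2,3\}}S_m(0,P).
\]
\textit{(c)} If it is UM, let $\alpha^*$ be $0$ for the strong transmitter and $1$ for the weak one. Then
\[
\Cs=\sup_PS(\alpha^*,P)=\sup_P\min_{m\in\{2,3\}}S_m(\alpha^*,P).
\]
\textit{(d)} If it is UW and every $P\in\mathcal{P}$ satisfies, almost surely,
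\begin{equation}\label{UW}
|H_{k,k}|^2\geq\bigl(1+|H_{k,j}|^2P_j\bigr)|H_{j,k}|^2,\quad k=1,2,
\end{equation}
then $S^*=\sup_PS(1,P)=\sup_PS_1(1,P)$.

\noindent\textit{(e)} If it is one-sided, hybrid or not, then resetting $\alpha_1$ to $1$ in all states and $\alpha_2$ to $0$ in the strong states never decreases $S(\alpha,P)$. Moreover, $S^*$ is unchanged when the supremum is restricted to $\alpha_1=1$ and
\begin{equation}\label{hyb}
\alpha_2(\bH)\in\begin{cases}(0,1],&\bH\text{ weak},\\ \{0\},&\bH\text{ strong}.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{R_diff}
We write suprema where \cite{SEP} writes maxima, and correct a misprint in its bound $B_6$ ($P_1$ for $P_2$), which enters $S_5$. Part (c) uses the assignment made in the proof in \cite{SEP}; the statement there names receivers in place of transmitters. Part (e) differs from the printed claim in two ways. First, (\ref{hyb}) is imposed only on the interfering transmitter, as in \cite[Theorem 6]{SSEP}. Second, the optimum need not be attained with $\alpha_2>0$ in the weak states. Remark \ref{R_ex} shows that both changes are necessary.
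\end{remark}

\begin{pf}{Proposition \ref{P_out}}
Take codes of length $n$ with vanishing error probability. All mutual informations below are conditioned on $\bH^n$. By Fano's inequality and the independence of the messages,
\begin{equation}\label{fano}
nR_k-o(n)\leq I(W_k;Y_k^n)\leq I(W_k;Y_k^n|W_j).
\end{equation}
Subtracting $\E[X_{k,i}|\bH^n]$ from each input changes neither mutual information and does not increase the expected energy. We may therefore assume that, given $\bH^n$, the two inputs have zero mean as well as being independent.

Let $Q$ be an independent uniform time index in $\{1,\ldots,n\}$. By stationarity $\bH_Q$ has the law of $\bH$, so
\[
P_k(\bH_Q)=\E\bigl[|X_{k,Q}|^2\,\big|\,\bH_Q\bigr]
\]
defines a policy $P\in\mathcal{P}$. It suffices to show that $R_1+R_2\leq T_m(P)+o(1)$ for $m=1,2,3$ and this one policy.

We use a single estimate. Let $O^n=M^n+Z^n$, where $M^n$ is a function of $(W_1,W_2,\bH^n)$. Let $D$ be side information, and suppose that $Z^n$ is white $\mathcal{CN}(0,1)$ noise independent of $(W_1,W_2,D,\bH^n)$. For any function $\hat M^n$ of $(D,\bH^n)$,
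\begin{align}
I(W_1,W_2;&\,O^n|D)=h(O^n-\hat M^n|D,\bH^n)-n\log\pi e\nonumber\\
&\leq n\,h(O_Q-\hat M_Q|\bH_Q)-n\log\pi e\nonumber\\
&\leq n\,\E\Bigl[C\Bigl(\E\bigl[|M_Q-\hat M_Q|^2\,\big|\,\bH_Q\bigr]\Bigr)\Bigr].\label{G}
\end{align}
The first inequality is the chain rule with conditioning dropped. The second holds because the Gaussian law maximizes entropy for a given second moment.

Taking $O=Y_k$, $D=W_j$, and $\hat M=H_{k,j}X_j$ bounds (\ref{fano}) by $n\E[C(s_k)]$. Summing over $k$ gives $T_1$.

For $T_2$, introduce the extra observation
\[
\tilde Y=GX_2+\tilde Z,\qquad G=\sqrt{(|H_{2,2}|^2-|H_{1,2}|^2)^+},
\]
with fresh white $\mathcal{CN}(0,1)$ noise $\tilde Z$. Given $W_1$ and the fading, $Y_1$ determines $Y'=H_{1,2}X_2+Z_1$. Put $\rho=|H_{1,2}|^2+G^2$, so that $\rho\geq|H_{2,2}|^2$. The combination
\[
H_{2,2}(H_{1,2}^*Y'+G\tilde Y)/\rho,
\]
read as $0$ if $\rho=0$, equals $H_{2,2}X_2$ plus Gaussian noise of variance at most $1$. Adding $H_{2,1}X_1$ and the missing noise simulates $Y_2$. Hence (\ref{fano}), data processing, and the chain rule give
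\begin{align*}
n(R_1&+R_2)-o(n)\\
&\leq I(W_1;Y_1^n)+I(W_2;Y_1^n,\tilde Y^n|W_1)\\
&=I(W_1,W_2;Y_1^n)+I(W_2;\tilde Y^n|W_1,Y_1^n).
\end{align*}
The inputs are uncorrelated given $\bH_Q$, so (\ref{G}) with no side information and $\hat M=0$ bounds the first term by $n\E[C(s_1+t_2)]$. For the second term, take $D=(W_1,Y_1^n)$ and the linear estimate $\hat M=GP_2H_{1,2}^*Y'/(1+t_2)$. Its error is
\[
GX_2-\hat M=\frac{G\,(X_2-P_2H_{1,2}^*Z_1)}{1+t_2},
\]
whose second moment at time $Q$, given $\bH_Q$, is
\[
\frac{G^2P_2}{1+t_2}=\frac{(s_2-t_2)^+}{1+t_2}.
\]
Now (\ref{G}) gives $T_2$, and exchanging the users gives $T_3$.
\end{pf}

\begin{pf}{Theorem \ref{T_main}}
Fix $(\alpha,P)$. Receiver $k$ will first decode both common messages, treating the private signals as noise, and then decode its private message. The first stage is a multiple-access channel with noise variance $N_k=1+\alpha_ks_k+\alpha_jt_j$ and rate limits
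\begin{gather*}
c_{kk}=\E[C(\overline{\alpha}_ks_k/N_k)],\qquad c_{kj}=\E[C(\overline{\alpha}_jt_j/N_k)],\\
c_k=\E[C((\overline{\alpha}_ks_k+\overline{\alpha}_jt_j)/N_k)].
\end{gather*}
The second stage has rate limit $a_k=F_k[\alpha_ks_k]$. Put $A=a_1+a_2$. The identity $F_k[\alpha_ks_k+x]=a_k+\E[C(x/N_k)]$ gives
\begin{gather*}
S_1=A+c_{11}+c_{22},\qquad S_2=A+c_1,\\
S_4=A+c_{12}+c_{21},\qquad S_3=A+c_2,\\
S_5=A+\tfrac12(c_1+c_{21}+c_{22}),\\
S_6=A+\tfrac12(c_2+c_{11}+c_{12}).
\end{gather*}
Since $C(x+y)\leq C(x)+C(y)$, we have
\begin{equation}\label{sub}
c_k\leq c_{k1}+c_{k2}.
\end{equation}
Thus $S_5,S_6\geq(S_2+S_3)/2$, so $S=\min_{m\leq4}S_m$. By (\ref{sub}) again, the terms $A+c_{k1}+c_{k2}$ can be added to this minimum without changing it, and therefore
\[
S=A+\min\Bigl\{c_1,\;c_2,\;\min_kc_{k1}+\min_kc_{k2}\Bigr\}.
\]
The last minimum is the supremum of $r_1+r_2$ over
\begin{equation}\label{mac}
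0\leq r_l\leq c_{kl},\qquad r_1+r_2\leq c_k\qquad(k,l=1,2).
\end{equation}
So (\ref{lower}) follows once common rates (\ref{mac}) and private rates up to $a_k$ are shown to be achievable.

This is the standard random coding argument. Reduce the positive rates slightly, and regard messages of rate zero as known. Draw four independent codebooks with i.i.d.\ $\mathcal{CN}(0,1)$ entries and transmit (\ref{signal}). At each stage, accept a candidate if every nonempty subset of its codewords has information density above $n(r+\delta)$, given the other codewords of that stage and $\bH^n$. Here $r$ is the total rate of the subset and $\delta>0$ is small. By the ergodic theorem, the normalized densities of the true codewords converge to the rate limits above, so they pass with probability tending to one. By Markov's inequality, a candidate that is wrong exactly on a given subset passes with probability at most $2^{-n(r+\delta)}$. There are at most $2^{nr}$ such candidates, so the error probability vanishes.

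To meet the power constraint, run the scheme for $(1-\epsilon)P$ and silence a transmitter that is about to exceed its budget. By the ergodic theorem this event has vanishing probability. As $\epsilon\downarrow0$, monotone convergence gives $S(\alpha,(1-\epsilon)P)\to S(\alpha,P)$, which proves (\ref{lower}).

\textit{Ergodic very strong}: By (\ref{sub}), $S_1+S_4\geq S_2+S_3$. Hence (\ref{EVS}) implies $S_4>S_1$ at $(0,\Pw)$, and
\[
S(0,\Pw)=S_1(0,\Pw)=\sup_PT_1(P).
\]
This meets the bound of Proposition \ref{P_out}.

\textit{Uniformly strong}: Here $t_k\geq s_k$. At $\alpha=0$ we have $S_m=T_m$ for $m=1,2,3$, and $S_4=\E[C(t_1)+C(t_2)]\geq S_1$. Thus $S(0,P)=\min_mT_m(P)$ for every $P$, and Proposition \ref{P_out} gives (b).

\textit{Uniformly mixed}: By symmetry, let transmitter 1 be the strong one, so that $t_1\geq s_1$ and $t_2\leq s_2$. At $\alpha^*=(0,1)$,
\begin{align*}
S_1=S_2&=\E\left[C\left(\frac{s_1}{1+t_2}\right)+C(s_2)\right]=T_2,\\
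S_3=S_4&=\E[C(s_2+t_1)]=T_3 .
\end{align*}
Proposition \ref{P_out} gives (c).

\textit{Uniformly weak}: Exchanging the two denominators in $S_4$ gives
\[
S_4=\E\left[\log\left(\frac{1+t_2+\alpha_1s_1}{1+\alpha_1t_1}\cdot\frac{1+t_1+\alpha_2s_2}{1+\alpha_2t_2}\right)\right].
\]
The $k$th factor is nondecreasing in $\alpha_k$ when $s_k\geq(1+t_j)t_k$, which follows from (\ref{UW}). At $\alpha=1$ all six bounds equal $A$. Hence, for every $P$,
\[
S(\alpha,P)\leq S_4(\alpha,P)\leq S_4(1,P)=S(1,P)=S_1(1,P).
\]

\textit{One-sided and hybrid}: With $t_1=0$,
\begin{align}
S_1&=\E\left[C\left(\frac{s_1}{1+\alpha_2t_2}\right)+C(s_2)\right],\label{Z1}\\
S_2&=\E\left[C(s_1+t_2)+\log\frac{1+\alpha_2s_2}{1+\alpha_2t_2}\right].\label{Z2}
\end{align}
Neither depends on $\alpha_1$, and at $\alpha_1=1$ we have $S_3=S_1$ and $S_4=S_2$. So $\alpha_1=1$ is optimal and gives $S=\min\{S_1,S_2\}$. In a strong state both integrands are nonincreasing in $\alpha_2$, so $\alpha_2=0$ is optimal there. In the weak states, replace $\alpha_2$ by $\max(\alpha_2,\epsilon)$ to obtain a split of the form (\ref{hyb}). This does not decrease $S_2$, and $S_1$ returns to its former value as $\epsilon\downarrow0$, by monotone convergence. This proves (e).
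\end{pf}

\begin{remark}\label{R_ex}
Neither change in (e) can be avoided. When $t_1=0$ we have $S_3\leq S_1$ and $S_4\leq S_2$, and the integrands of $S_3$ and $S_4$ increase strictly with $\alpha_1$ wherever $s_1>0$. For finite rates, setting $\alpha_1=0$ in the strong states is therefore suboptimal whenever link 1 is active in them.

For the second change, take $\overline{P}_1=1/2$, $\overline{P}_2=7/10$, $H_{2,1}=0$, and two equiprobable states
\[
(|H_{1,1}|^2,|H_{2,2}|^2,|H_{1,2}|^2)=(1,3,2)\ \text{ or }\ (0,0,5/2).
\]
The first is weak and the second strong. At $(0,\Pw)$ we have $2S_1=\log10.4>\log4.8=2S_2$, so the IFC is hybrid. Let $x$ and $y$ be the powers of transmitter 2 in the two states, and $q$ its private power in the first. Then $x+y\leq7/5$, and $s_1\leq1$ in the first state. From (\ref{Z1}) and (\ref{Z2}),
\[
4^{S_1+S_2}\leq\frac{(1+q)(1+3q)}{(1+2q)^2}\,(1+3x)(2+2x)(2+5y).
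\]
The fraction equals $1-q^2/(1+2q)^2$. The other three factors sum to at most $12$, so their product is at most $64$. Hence $S\leq3/2$, and equality forces $q=0$, $x=1$, and $y=2/5$. These values, with $\alpha=(1,0)$ and $s_1=1$ in the first state, do give $S=S_1=S_2=3/2$. Every maximizer thus has $\alpha_2=0$ in the weak state.
\end{remark}

\section{Concluding Remarks}\label{S_end}

With the fading state known at all nodes, the sum-rate of \cite{SEP} is the sum of two private rates and the sum-rate of a compound multiple-access channel. For EVS, US, and UM IFCs it meets an outer bound obtained from one entropy estimate. The results for UW IFCs under (\ref{UW}) and for one-sided IFCs come from the monotonicity of a ratio of affine functions. As in \cite{SEP}, these last two results concern the Gaussian scheme without time-sharing and do not determine the sum-capacity.

\end{document}
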